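\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\varsigma}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\vz}{v^{(0)}}
\newcommand{\vo}{v^{(1)}}
\newcommand{\pz}{\pi^{(0)}}
\newcommand{\Vd}{V^{\delta}}
\newcommand{\Vp}{V^{\pi^{(0)},\delta}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}[section]
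\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assump}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Sharp Accuracy of the Zeroth Order Strategy for Portfolio Optimization
when a Slowly Varying Sharpe Ratio Changes Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the accuracy of the slow-factor approximation studied in [J.-P.~Fouque and R.~Hu, {\it SIAM J. Control Optim.}, 2017] depends on the utility. The factor runs at speed $\delta$ and has bounded volatility; its coefficients and the Sharpe ratio are smooth and Lipschitz. The utility is nonconstant, continuous, nondecreasing and concave on $[0,\infty)$, and grows at most like a power below one. Suppose that the Sharpe ratio has a nondegenerate zero. Then the error of the first order expansion, in the worst case over wealth (with a power weight) and over factor levels near that zero, has the exact order $\sqrt\delta\,\omega(\sqrt\delta)$, where $\omega$ measures the flatness of the utility. For $0\le\beta<1$, the worst-case loss of the zeroth order strategy is $O(\delta^{(1+\beta)/2})$ if and only if $\omega(h)=O(h^\beta)$. The strategy is first order optimal at all these starting points if and only if the utility is strictly concave below its satiation level. Finally, at a fixed point where the Sharpe ratio is nonzero and correlated with the stock, the loss has the exact order $\delta$ for every utility but one: for the capped linear utility it has the exact order $\delta^2$.
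\end{abstract}

\section{Introduction}\label{sec_intro}

Merton's problem \cite{Me} can be solved for any utility when the Sharpe ratio is constant. When the Sharpe ratio is random, explicit solutions such as that of Kim and Omberg \cite{KO} are exceptional. Fouque, Sircar and Zariphopoulou \cite{FSZ} proposed to treat a slowly moving Sharpe ratio as a perturbation. Their zeroth order strategy $\pz$ is Merton's rule, evaluated at the current Sharpe ratio.

Fouque and Hu \cite{FH} proved that the value of $\pz$ equals $\vz+\sqrt\delta\vo+O(\delta)$, where $\delta$ is the speed of the factor, and that no family $\widetilde\pi^0+\delta^\alpha\widetilde\pi^1$ satisfying their technical conditions beats it at order $\sqrt\delta$. Their utility has seven derivatives, and its risk tolerance $-U'/U''$ is increasing and satisfies a list of derivative bounds. Fouque, Hu and Sircar \cite{FHS} later obtained accuracy $O(\delta)$ for the value function itself. They use nine derivatives, bounded coefficients, and an averaged Sharpe ratio that is bounded away from zero. For linear perturbations of the market price of risk, second order expansions and corrected strategies are due to Larsen, Mostovyi and \v Zitkovi\'c \cite{LMZ} for power utility, and to Mostovyi and S\^irbu \cite{MS} when the relative risk aversion is bounded above and away from zero.

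These works give sufficient conditions. Here we ask how far the hypotheses of \cite{FH} on the utility can be weakened, and whether its rates can be improved. The answer turns on a possibility that \cite{FH} allows and \cite{FHS} excludes: the Sharpe ratio may vanish.

The stock and the factor follow
\begin{equation}\label{eq_model}
\ud S_t=\mu(Z_t)S_t\ud t+\sigma(Z_t)S_t\ud W_t,\qquad
\ud Z_t=\delta c(Z_t)\ud t+\sqrt\delta\, g(Z_t)\ud W^Z_t,
\end{equation}
where $W$ and $W^Z$ have correlation $\rho\in(-1,1)$, and the interest rate is zero. We set
\[
\lambda=\mu/\sigma,\qquad b=g\lambda',\qquad \cM=\tfrac12g^2\partial_z^2+c\,\partial_z .
\]
After rescaling time, trading takes place on $[0,1]$, and we write $\tau=1-t$. Holding the amount $\pi_t$ in the stock gives the exposure $\theta_t=\sigma(Z_t)\pi_t$ and the wealth
\[
\ud X_t=\theta_t\bigl(\lambda(Z_t)\ud t+\ud W_t\bigr).
\]
A progressively measurable strategy is admissible if $\int_0^1\theta_t^2\ud t<\infty$ and $X\ge0$. Let $\Vd(x,z)$ be the supremum of $\EE\,U(X_1)$ over admissible strategies, given $(X_0,Z_0)=(x,z)$. Let $\vz(t,x,z)$ be the Merton value for the constant Sharpe ratio $\lambda(z)$. As in \cite{FSZ,FH}, put
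\begin{equation}\label{eq_pi0}
\pz=-\frac{\lambda}{\sigma}\frac{\vz_x}{\vz_{xx}},\qquad
\vo=-\frac12\tau\rho\lambda g\,\frac{\vz_x\vz_{xz}}{\vz_{xx}},
\end{equation}
with $\pz=\vo=0$ where $\lambda=0$. The expected utility of $\pz$ is $\Vp(x,z)$, and its \emph{loss} is $\Vd-\Vp$. In comparisons with these values, $\vz$ and $\vo$ are taken at $t=0$.

Our utility is concave with $U(x)=O(x^\gamma)$ at infinity for some $\gamma\in[0,1)$, and it need not be differentiable. Let $\bar x\in(0,\infty]$ be the level beyond which it is constant, and $\cX=(0,\bar x)$. Let $I(y)$ be the length of $\{x>0:U'(x)\ge y\}$, that is, the inverse marginal utility. We define the \emph{flatness modulus}
\begin{equation}\label{eq_omega}
\omega(h)=\sup_{y>0}\frac{U(I(y))-U(I(e^hy))}{(1+I(y))^\gamma},\qquad h>0 .
\end{equation}
It measures how much utility can be gained while marginal utility falls by a factor $e^h$. We fix a compact interval $K$ of initial factor levels, and begin with an upper bound.

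\begin{theo}\label{thm_upper}
Under Assumption \ref{assump}, there are $C,\delta_0>0$, depending only on the market, $K$ and $\gamma$, such that for $x\in\cX$, $z\in K$ and $\delta\le\delta_0$,
\[
\bigl|\Vd-\vz-\sqrt\delta\vo\bigr|+\bigl|\Vp-\vz-\sqrt\delta\vo\bigr|
\le C\delta\,\frac{\omega(\ell)}{\ell}\,(1+x)^\gamma,\qquad \ell=|\lambda(z)|\vee\sqrt\delta .
\]
The right-hand side is at most $2C\sqrt\delta\,\omega(\sqrt\delta)(1+x)^\gamma$.
\end{theo}

The main theorem gives the converse. Define the worst-case error and the worst-case loss by
\[
E(\delta)=\sup_{\cX\times K}\frac{|\Vd-\vz-\sqrt\delta\vo|}{(1+x)^\gamma},\qquad
\Delta(\delta)=\sup_{\cX\times K}\frac{\Vd-\Vp}{(1+x)^\gamma}.
\]
We write $\asymp$ when the ratio of two quantities stays between positive constants as the argument tends to zero.

\begin{theo}\label{thm_main}
Let Assumption \ref{assump} hold, and suppose that $\lambda(z_0)=0$ and $b(z_0)\ne0$ at an interior point $z_0$ of $K$. Then, for every $\rho\in(-1,1)$:
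\begin{enumerate}[(i)]
\item $E(\delta)\asymp\sqrt\delta\,\omega(\sqrt\delta)$, with constants that depend only on the market, $K$ and $\gamma$.
\item For $0\le\beta<1$, we have $\Delta(\delta)=O(\delta^{(1+\beta)/2})$ if and only if $\omega(h)=O(h^\beta)$. The same holds with $o$ in place of $O$.
\item If $\omega(h)\asymp h^\beta$ with $0<\beta<1$, then $\Delta(\delta)\asymp\delta^{(1+\beta)/2}$.
\item If $U$ is affine near $x\in\cX$, then at the fixed point $(x,z_0)$,
\[
\liminf_{\delta\to0}\frac{\Vd-\Vp}{\sqrt\delta}>0,\qquad
\lim_{\delta\to0}\frac{\Vp-\vz-\sqrt\delta\vo}{\sqrt\delta}>0 .
\]
The loss is $o(\sqrt\delta)$ at every point of $\cX\times K$ if and only if $U$ is strictly concave on $\cX$.
\end{enumerate}
\end{theo}

The last theorem decides when the rate $\delta$ can be improved away from the zeros of $\lambda$. Call $U$ \emph{capped linear} if it is a multiple of $\min(x,\bar x)$ with $\bar x<\infty$.

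\begin{theo}\label{thm_sat}
Let Assumption \ref{assump} hold, and fix $x\in\cX$ and $z$ with $\lambda(z)b(z)\neq0$.
\begin{enumerate}[(i)]
\item If $\rho\ne0$ and $U$ is not capped linear, then $(\Vd-\Vp)(x,z)\asymp\delta$.
\item If $U$ is capped linear, then $(\Vd-\Vp)(x,z)\asymp\delta^2$ for every $\rho\in(-1,1)$.
\end{enumerate}
\end{theo}

\begin{rem}
The utilities of \cite{FH} grow at most like a power below one and satisfy $-U'/U''\le Cx$. Hence $U'^2/|U''|\le CxU'\le CU$, which gives $\omega(h)=O(h)$. In our markets, Theorem \ref{thm_upper} therefore yields accuracy $O(\delta)$ from these two properties alone. Under the hypotheses of Theorem \ref{thm_sat}(i), the comparison in \cite[Theorem 1.1]{FH} cannot be carried to order $\delta$ for any of these utilities: our competitor has the form $\pz+\sqrt\delta\,\widetilde\pi^1$.
\end{rem}

\begin{rem}
Smoothness cannot replace the bound on the risk tolerance. For an integer $j\ge1$, let
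\[
U'(x)=\exp\Bigl(-\frac12\,\frac{(\log x)^{2j+1}}{1+(\log x)^{2j}}\Bigr),\qquad U(0)=0 .
\]
This utility is real analytic and strictly concave, and $U'(x)\sim x^{-1/2}$ at $0$ and at $\infty$. It meets every requirement of \cite[Assumption 2.5]{FH} except the one on the risk tolerance. Near $x=1$, $\log U'$ vanishes to order $2j+1$, and away from $x=1$ we have $-U'/U''\le Cx$. So $\omega(h)\asymp h^{1/(2j+1)}$ for $\gamma=1/2$. In the setting of Theorem \ref{thm_main}, the worst-case losses have the exact orders $\delta^{2/3},\delta^{3/5},\delta^{4/7},\dots$
\end{rem}

The proofs use the linearization of the Merton problem by the heat equation, as in K\"allblad and Zariphopoulou \cite{KZ} and \cite{FSZ,FH}, and the digital strategies of Kulldorff \cite{Ku} and Browne \cite{Br}. For the lower bounds we magnify the utility where it is flattest. An argument with entire functions shows that $\pz$ can be improved by a small perturbation unless the magnified utility is quadratic or capped linear. The first case is excluded by the choice of scales, and the second requires a different competitor. All our competitors are feedback strategies, so the theorems also hold for the Markovian value function of \cite{FH}.

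\medskip
\noindent{\bf Organization of the paper.} Section \ref{sec_prelim} states the assumptions and treats the Merton problem for nonsmooth utilities. Theorems \ref{thm_upper}, \ref{thm_main} and \ref{thm_sat} are proved in Sections \ref{sec_first}, \ref{sec_lower} and \ref{sec_example}, respectively. Section \ref{sec_concl} lists what remains open, and two lemmas are proved in the appendices.

\section{Preliminaries and Assumptions}\label{sec_prelim}

\subsection{Assumptions on the Market and the Utility}

\begin{assump}\label{assump}
\begin{enumerate}[(i)]
\item The functions $c,g,\lambda$ are $C^\infty$ and globally Lipschitz on $\RR$, $g$ is bounded, and $\sigma$ is positive and continuous.
\item $U:[0,\infty)\to\RR$ is continuous, concave, nondecreasing and nonconstant, $U(0)=0$, and $U(x)/(1+x)^\gamma$ is bounded for some $\gamma\in[0,1)$.
\end{enumerate}
\end{assump}

An Ornstein--Uhlenbeck Sharpe ratio, as in \cite{KO}, satisfies (i) and has a zero with $b\ne0$. In Sections \ref{sec_prelim} and \ref{sec_first}, the constants $C$ and $\delta_0$ do not depend on $U$, on $\delta\le\delta_0$, or on the starting point in $\cX\times K$. We denote by $N$ a standard normal variable, by $\varphi$ and $\Phi$ its density and distribution function, and by $\varphi_\tau$ the density of $\sqrt\tau N$. We set $\sgn0=1$.

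\subsection{Merton Problem with a Nonsmooth Utility}

Let $H(\eta)=I(e^{-\eta})$. This function is right-continuous and increases from $0$ to $\bar x$. It grows at most exponentially, because $e^{-\eta}H\le U(H)$ and $\gamma<1$. The measure $\nu(\mathrm d\eta)=e^{-\eta}\ud H(\eta)$ satisfies $\nu((-\infty,\eta])=U(H(\eta))$. Therefore
\begin{equation}\label{eq_omega2}
\omega(h)=\sup_\eta\frac{\nu((\eta-h,\eta])}{(1+H(\eta))^\gamma}\in(0,\infty),\qquad
\omega(rh)\le(1+r)\,\omega(h)\quad(r>0).
\end{equation}
The inequality holds since $\omega$ is nondecreasing and subadditive. Atoms of $\nu$ correspond to affine pieces of $U$ in $\cX$, and $\nu$ is a point mass exactly when $U$ is capped linear.

For $s>0$ and $\xi\in\RR$, write $u=(\eta-\xi)/s-s/2$ and $D=\partial_\xi$, and define
\begin{align*}
\hat x(s,\xi)&=\EE\,H(\xi+sN-s^2/2)=\int\Phi(-u-s)\,e^\eta\,\nu(\mathrm d\eta),\\
\hat m(s,\xi)&=\EE\,U\bigl(H(\xi+sN+s^2/2)\bigr)=\int\Phi(-u)\,\nu(\mathrm d\eta).
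\end{align*}
These functions are smooth. The identity $e^\eta\varphi(u+s)=e^\xi\varphi(u)$ gives
\begin{equation}\label{eq_w}
w:=D\hat m=\frac1s\int\varphi(u)\,\nu(\mathrm d\eta)>0,\quad R:=D\hat x=e^\xi w,\quad
\partial_s\hat m=s(Dw+w),\quad \partial_s\hat x=se^\xi Dw .
\end{equation}
Thus $x=\hat x(s,\xi)$ is a smooth change of variable from $\RR$ onto $\cX$, which we use freely.

Let $M(s,x)$ be the Merton value when $|\lambda|\sqrt\tau=s$, and let $\widetilde U(y)=\sup_{x\ge0}(U(x)-xy)$. This supremum is attained at $I(y)$. So the martingale method \cite[Chapter 3]{KS} applies without smoothness, and gives $M(s,\hat x)=\hat m$ and
\[
M(s,x)=\min_\xi\{\widetilde m(s,\xi)+e^{-\xi}x\},\qquad
\widetilde m:=\hat m-e^{-\xi}\hat x=\EE\,\widetilde U\bigl(e^{-\xi-sN-s^2/2}\bigr).
\]
In particular $M\ge U$ and $M(0+,\cdot)=U$. Also $M-U$ tends to zero at the finite endpoints of $\cX$. From \eqref{eq_w},
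\begin{equation}\label{eq_M}
\partial_s\xi|_x=-s\frac{Dw}{w},\qquad M_x=e^{-\xi},\qquad M_{xx}=-\frac{e^{-\xi}}R,\qquad M_s=\partial_s\widetilde m=sw .
\end{equation}
Hence $R$ is the risk tolerance. Put $a(s,x)=sR$, and $a=0$ if $s=0$ or $x\notin\cX$. With $s=|\lambda(z)|\sqrt\tau$, the definitions \eqref{eq_pi0} become
\begin{equation}\label{eq_theta0}
\vz=M(s,x),\qquad \theta^0:=\sigma\pz=\sgn(\lambda)\frac{a(s,x)}{\sqrt\tau},\qquad
\vo=\tfrac12\rho\, b\,\lambda^2\tau^2Dw .
\end{equation}
All error terms will be bounded by the functions
\[
\cE_k(s,\xi)=\int(1+|u|)^k\varphi(u)\,\nu(\mathrm d\eta),\qquad \cE_0=sw .
\]

\begin{lem}\label{lem_env}
Let $x=\hat x(s,\xi)$ and $\gamma<\kappa<1$. Then
\[
\int e^{-\kappa u^2/2}\,\nu(\mathrm d\eta)\le C_\kappa e^{C_\kappa s^2}\omega(s)(1+x)^\gamma .
\]
Consequently $\cE_k\le C_ke^{Cs^2}\omega(s)(1+x)^\gamma$ and $0\le M(s,x)-U(x)\le Ce^{Cs^2}s\,\omega(s)(1+x)^\gamma$.
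\end{lem}
\begin{proof}
For $n\in\mathbb Z$, let $\eta_n$ be the point where $u=n$. Then $x\ge H(\eta_n)\Phi(-n-s)$, so \eqref{eq_omega2} gives
\[
\nu((\eta_{n-1},\eta_n])\le\omega(s)(1+x)^\gamma\,\Phi(-n-s)^{-\gamma}.
\]
For $\gamma<\kappa'<\kappa$, the last factor is at most $Ce^{\kappa'n^2/2+Cs^2}$. Summing over $n$ proves the first claim. The second follows with $\kappa=(1+\gamma)/2$, and the third follows by integrating $M_s=\cE_0$.
\end{proof}

\begin{lem}\label{lem_a}
The function $a(s,x)$ is nondecreasing in $s$. For each $n$, $a^2(s,\cdot)$ is Lipschitz on $(-\infty,n]$, uniformly in $s\le n$.
\end{lem}
\begin{proof}
Since $\log a=\xi+\log(sw)$, \eqref{eq_w} and \eqref{eq_M} give $s\,\partial_s\log a|_x=1+s^2D^2\log w$. This is the variance of $u$ under the probability $\varphi(u)\nu(\mathrm d\eta)/\cE_0$, so it is nonnegative. (This is the Li--Yau inequality \cite{LY} on the line.)

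Next, $a=\EE[N\,H(\xi+sN-s^2/2)]$ tends to zero at the finite endpoints of $\cX$. Inside $\cX$,
\[
\partial_x(a^2)=2s^2D^2\hat x=2\,\EE\bigl[(N^2-1)H(\xi+sN-s^2/2)\bigr].
\]
This is bounded if $\bar x<\infty$. If $\bar x=\infty$, the inequality $H(\xi)\Phi(-s/2)\le x\le n$ bounds $\xi$ from above, and we conclude by the exponential growth of $H$.
\end{proof}

\subsection{Estimates for the State Processes}

Let $(X_0,Z_0)=(x_*,z_*)\in\cX\times K$. Fix $p>1$ with $p\gamma<1$, and $q$ with $1/p+2/q=1$. Put
\[
\ell=|\lambda(z_*)|\vee\sqrt\delta,\quad \Omega=\omega(\ell)(1+x_*)^\gamma,\quad
\Xi=\frac{\sup_t|Z_t-z_*|}{\sqrt\delta},\quad \Lambda_t=\sqrt\delta+\sup_{t'\le t}|\lambda(Z_{t'})| .
\]
Since $g$ is bounded, Gronwall's lemma and the exponential martingale inequality give $\EE e^{\Xi^2/C}\le2$. We have $\Lambda_1\le C\ell(1+\Xi)$ and $\Lambda_1^2\le C(1+\delta\Xi^2)$. So any prescribed exponential moment of $\Lambda_1^2$ is bounded once $\delta_0$ is small.

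Let $\QQ$ have density $\exp(-\int_0^1\lambda\ud W-\frac12\int_0^1\lambda^2\ud t)$, and let $W^\QQ=W+\int\lambda\ud t$. Any prescribed moment of $\mathrm d\PP/\mathrm d\QQ$ is then bounded as well. An admissible wealth process is a nonnegative $\QQ$-supermartingale, so $\EE^\QQ\sup_t(1+X_t)^{\gamma'}\le(1+x_*)^{\gamma'}/(1-\gamma')$ for $0\le\gamma'<1$. By H\"older's inequality,
\begin{equation}\label{eq_mom}
\bigl\|\sup\nolimits_t(1+X_t)^\gamma\bigr\|_p\le C(1+x_*)^\gamma\quad\text{for every admissible strategy.}
\end{equation}

We will use the feedbacks $(1+\alpha)\theta^0$, where $\alpha$ is smooth with compact support in $(0,1)\times\cX\times\{\lambda\ne0\}$ and $|\alpha|\le1$. Each of them, and in particular $\pz$, defines a unique admissible strategy. Indeed, after localization in $t$, $X$ and $Z$, Lemma \ref{lem_a} shows that $\ud X=(1+\alpha)\theta^0\ud W^\QQ$ has a bounded adapted coefficient that is uniformly $\frac12$-H\"older in $x$. The $L^1$ estimate of Yamada and Watanabe \cite{YW} gives pathwise uniqueness. It also shows that the solutions with mollified coefficients form a Cauchy sequence, which gives existence. The solution is a $\QQ$-local martingale in the closure of $\cX$, and is absorbed at the endpoints. Being nonnegative, it does not explode, and it converges at $t=1$ with finite quadratic variation.

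The next bound on the gain from trading holds whether or not $\lambda$ vanishes.

\begin{lem}\label{lem_crude}
For every admissible strategy and every stopping time $\st\le1$,
\[
\EE[U(X_1)-U(X_\st)]\le C\ell\,\Omega\,\bigl\|\sqrt{1-\st}\bigr\|_q .
\]
For the feedbacks $(1+\alpha)\theta^0$, the same bound holds for the absolute value of the left-hand side.
\end{lem}
\begin{proof}
We may stop trading at the first time from $\st$ on at which $X\notin\cX$. This does not decrease $U(X_1)$, and it does not affect the feedbacks. Put $\vartheta=\theta/R$, with $R$ and $w$ evaluated at $s=\Lambda_t\sqrt\tau$. By \eqref{eq_M}, the finite variation part of $M(\Lambda_t\sqrt\tau,X_t)$ is
\[
\cE_0\sqrt\tau\ud\Lambda+w\bigl(\lambda\vartheta-\tfrac12\vartheta^2-\tfrac12\Lambda^2\bigr)\ud t .
\]
The bracket is nonpositive. For the feedbacks, the monotonicity of $a$ gives $|\vartheta|\le2\Lambda$, so the bracket is also at least $-5\Lambda^2$. Note that $\Lambda^2w=\Lambda\cE_0/\sqrt\tau$. By Lemma \ref{lem_env}, each of
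\[
\int_\st^1\cE_0\sqrt\tau\ud\Lambda,\qquad\int_\st^1\Lambda^2w\ud t,\qquad M(\Lambda_\st\sqrt{1-\st},X_\st)-U(X_\st)
\]
is at most $C\sqrt{1-\st}\,\Lambda_1\omega(\Lambda_1)e^{C\Lambda_1^2}\sup_t(1+X_t)^\gamma$. The process $M(\Lambda_t\sqrt\tau,X_t)$ has an integrable majorant and ends at $U(X_1)$. We may therefore localize and take expectations. The claim follows from $\Lambda_1\omega(\Lambda_1)\le C\ell\omega(\ell)(1+\Xi)^2$, \eqref{eq_mom} and H\"older's inequality.
\end{proof}

\section{First Order Approximation of the Value Functions}\label{sec_first}

Until the last step of this section we assume that $\ell=|\lambda(z_*)|\ge\sqrt\delta$. The natural small parameter is the relative speed of the Sharpe ratio,
\[
\eps=\sqrt\delta/\ell\le1 .
\]
Define $\xi_*$ by $x_*=\hat x(\ell,\xi_*)$. Fix $A>1$ with $p\gamma A^3<1$. Let $J=[z_*-\kappa_0\ell,z_*+\kappa_0\ell]$, where the constant $\kappa_0$ is so small that $\ell^2/A\le\lambda^2\le A\ell^2$ on $J$. Let $\st_J$ be the exit time of $Z$ from $J$, capped at $1$. Then
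\begin{equation}\label{eq_exit}
\PP(\st_J<1)\le2e^{-1/(C\eps^2)} .
\end{equation}

\subsection{The Generator in Dual Coordinates}

We use the coordinates $(t,\xi,z)\in[0,1)\times\RR\times J$, with $s=|\lambda(z)|\sqrt\tau$. Let $\nabla$ denote the $z$-derivative at fixed $x$, and put $\cN=D^2-(Dw/w)D$. By \eqref{eq_w} and \eqref{eq_M},
\[
R\partial_x=D,\quad R^2\partial_x^2=\cN-D,\quad
\partial_t|_x=\partial_t+\frac{\lambda^2}2\frac{Dw}wD,\quad
\nabla=\partial_z-\frac{\lambda'}{\lambda}\,s^2\frac{Dw}{w}D .
\]
Under the exposure $(1+\alpha)\theta^0=(1+\alpha)\lambda R$, the generator of $(t,X,Z)$ is therefore
\begin{equation}\label{eq_gen}
\cA^\alpha=\cL+\eps\cB_1+\eps^2\cB_2+\alpha\,(\lambda^2\cN+\eps\cB_1)+\tfrac12\alpha^2\lambda^2(\cN-D),
\end{equation}
where
\[
\cL=\partial_t+\tfrac12\lambda^2(D^2+D),\qquad \cB_1=\ell\rho g\lambda D\nabla,\qquad
\cB_2=\ell^2\bigl(c\nabla+\tfrac12g^2\nabla^2\bigr).
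\]
We have $\cL\vz=\cN\vz=0$, $D\vz=w$ and $\nabla\vz=\lambda\lambda'\tau w$. It follows that
\begin{equation}\label{eq_Bv}
\cB_1\vz=\ell\rho b\lambda^2\tau Dw,\qquad
\cB_2\vz=\tfrac12\ell^2\tau\bigl[(\cM\lambda^2)\,w+b^2s^2(wD^2\log w+Dw)\bigr].
\end{equation}

Let $\cS$ be the class of functions $f(t,\xi,z)$ whose derivatives of all orders in $(\xi,z)$ are continuous and satisfy
\[
|(sD)^i(\ell\partial_z)^jf|\le C_{ij}\,\cE_{k_{ij}}(s,\xi),\qquad i,j\ge0,
\]
with $C_{ij}$ and $k_{ij}$ independent of $U,x_*,z_*,\delta$. Given $\Psi\in C_c^\infty((0,1)\times\RR)$ with $|\Psi|\le1$, we put
\[
\psi(t,\xi)=\Psi\bigl(t,(\xi-\xi_*)/\ell\bigr),
\]
and we allow constants to depend on $\Psi$. Finally, define
\[
\cG f(t,\xi,z)=\int_t^1\EE f\bigl(t',\xi+|\lambda(z)|\sqrt{t'-t}\,N+\tfrac12\lambda^2(z)(t'-t),z\bigr)\ud t' .
\]

\begin{lem}\label{lem_S}
The class $\cS$ contains $\cE_0$. It is stable under $sD$, $\ell\partial_z$, $\ell\nabla$ and $s^2\cN$. It is also stable under multiplication by $\psi$, by $(\lambda/\ell)^{\pm1}$, by a fixed smooth function of $z$, and by a fixed bounded continuous function of $t$. If $f\in\cS$, then $\cG f\in\tau\cS$ and $\cL\cG f=-f$.
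\end{lem}

The proof is in Appendix \ref{app_S}. It follows that $\cB_1$, $\cB_2$, $\lambda^2\cN$ and $\lambda^2D$ map $\tau\cS$ into $\cS$. Since $\nabla\vz=\pm\lambda'\sqrt\tau\,\cE_0$, we also have $\cB_1\vz,\cB_2\vz\in\ell\cS$. Starting from $F_{-1}=0$ and $F_0=\vz$, set
\[
F_n=\cG(\cB_1F_{n-1}+\cB_2F_{n-2})\in\ell\tau\cS\quad(n\geq1),\qquad F=\sum_{n=0}^4\eps^nF_n .
\]
Then
\begin{equation}\label{eq_F}
\cA^0F\in\eps^5\ell\cS,\qquad (\lambda^2\cN+\eps\cB_1)F\in\eps L_1+\eps^2L_2+\eps^3\ell\cS,\qquad
L_j:=\lambda^2\cN F_j+\cB_1F_{j-1}\in\ell\cS .
\end{equation}
The semigroup property gives $\cG(\tau Dw)=\frac12\tau^2Dw$. Hence $\eps F_1=\sqrt\delta\vo$, and
\begin{equation}\label{eq_L1}
L_1=\ell\rho b\lambda^2\tau\,w\,D\Bigl(\log w+\frac{s^2}{2}\frac{D^2w}{w}\Bigr).
\end{equation}

\subsection{The Value of $\pz$ and of Its Perturbations}

\begin{prop}\label{prop_gain}
We have $|\Vp(x_*,z_*)-F(0,\xi_*,z_*)|\le C\eps^5\ell\Omega$.

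Let $j=1$, or let $j=2$ if $L_1\equiv0$. Take $\alpha=\eps^j\psi$ for $z\in J$, with a smooth cutoff in $z$ outside $J$, and let $V_\alpha$ be the expected utility of $(1+\alpha)\theta^0$. Then
\[
\bigl|V_\alpha-\Vp(x_*,z_*)-\eps^{2j}G(0,\xi_*,z_*)\bigr|\le C\eps^{2j+1}\ell\Omega,\qquad
G:=\cG\bigl(\psi L_j-\tfrac12\psi^2\lambda^2w\bigr).
\]
\end{prop}
\begin{proof}
We first show that
\begin{equation}\label{eq_verif}
\bar F\in\vz+\ell\tau\cS\ \text{ and }\ \cA^\alpha\bar F\in\eps^n\ell\cS\quad\text{imply}\quad
|V_\alpha-\bar F(0,\xi_*,z_*)|\le C\eps^n\ell\Omega .
\end{equation}
By Lemma \ref{lem_env}, $|\bar F-U(x)|\le C\sqrt\tau\,\ell\omega(\ell)(1+x)^\gamma$. By dominated convergence, $\cE_k\to0$ as $\xi\to-\infty$, and also as $\xi\to\infty$ if $\bar x<\infty$, locally uniformly in $s>0$. So $\bar F$ extends continuously by $U$ to $t=1$ and to the finite endpoints of $\cX$, where $X$ is absorbed.

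It\^o's formula, localization, Lemma \ref{lem_env} and \eqref{eq_mom} show that the expectation of $\bar F$ at time $\st_J$ is within $C\eps^n\ell\Omega$ of its initial value. That expectation is within $C\ell\Omega\,\PP(\st_J<1)^{1/q}$ of $\EE U(X_{\st_J})$. By Lemma \ref{lem_crude}, so is $V_\alpha$. Now \eqref{eq_exit} gives \eqref{eq_verif}.

The first claim is the case $\alpha=0$, $\bar F=F$. For the second, $\psi$ vanishes near $t=1$, so $\psi^2\lambda^2w\in\ell\cS$ and $G\in\ell\tau\cS$. Moreover $\lambda^2(\cN-D)F\in-\lambda^2w+\eps\ell\cS$. By \eqref{eq_gen} and \eqref{eq_F},
\[
\cA^\alpha(F+\eps^{2j}G)\in\eps^{2j}\bigl(\cL G+\psi L_j-\tfrac12\psi^2\lambda^2w\bigr)+\eps^{2j+1}\ell\cS=\eps^{2j+1}\ell\cS .
\]
Apply \eqref{eq_verif} and subtract the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm_upper}}

Since $\eps^2\ell=\delta/\ell$, Proposition \ref{prop_gain} and Lemma \ref{lem_env} give the estimate for $\Vp$. As $\Vd\ge\Vp$, it remains to bound $\Vd$ from above. We do so by duality. Let
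\[
\xi_t=\xi_*+\int_0^t\lambda(Z)\ud W+\frac12\int_0^t\lambda^2(Z)\ud t',\qquad s_t=|\lambda(Z_t)|\sqrt{1-t}.
\]
Then $e^{-\xi_t}X_t$ is a supermartingale for every admissible strategy.

\emph{Step 1.} For every stopping time $\st\le\st_J$ with $\st<1$, we claim that
\begin{equation}\label{eq_dualenv}
\|\cE_k(s_\st,\xi_\st)\|_p\le C_k\Omega .
\end{equation}
Put $y_t=A^2\ell^2(A-t)$ and $\Gamma_t(\eta)=\exp(-(\eta-\xi_t)^2/(2y_t))$. Up to $\st_J$ we have $As_t^2\le y_t$, so $(1+|u|)^k\varphi(u)\le C_k\Gamma_t(\eta)$ at $(s_t,\xi_t)$. With $d=(\eta-\xi_t)/y_t$, the drift of $\Gamma_t$ is
\[
\tfrac12\Gamma_t\bigl[(\lambda^2-A^2\ell^2)d^2+\lambda^2d-\lambda^2/y_t\bigr]
\le\tfrac12A\ell^2\,\Gamma_t\bigl[|d|-(A-1)d^2\bigr]\le C\Gamma_t .
\]
Hence $\EE\Gamma_\st^p\le\EE\Gamma_\st\le C\Gamma_0$. By Minkowski's inequality, the left-hand side of \eqref{eq_dualenv} is at most $C_k\int\Gamma_0^{1/p}\ud\nu$. Lemma \ref{lem_env} at $(\ell,\xi_*)$, with $\gamma<\kappa<1/(pA^3)$, proves the claim.

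\emph{Step 2.} The generator of $(t,\xi_t,Z_t)$ is $\cA^0$ with $\partial_z$ in place of $\nabla$. We have $\cL\widetilde m=0$, and $\partial_z\widetilde m=\nabla\vz$ by \eqref{eq_M}. So the drift of $\widetilde m+\eps F_1$ lies in $\eps^2\ell\cS$. Take localizing times $\st_n\uparrow\st_J$ with $\st_n<1$. Using $U(x)\le\widetilde m+e^{-\xi}x$, $F_1\in\ell\tau\cS$ and \eqref{eq_dualenv}, we obtain
\[
\EE U(X_{\st_n})\le\EE\,\widetilde m(s_{\st_n},\xi_{\st_n})+e^{-\xi_*}x_*
\le\vz+\sqrt\delta\vo+C\ell\Omega\bigl(\eps^2+\|1-\st_n\|_q\bigr).
\]
Fatou's lemma, Lemma \ref{lem_crude} and \eqref{eq_exit} now give $\Vd\le\vz+\sqrt\delta\vo+C\eps^2\ell\Omega$.

\emph{Step 3.} Suppose finally that $|\lambda(z_*)|<\sqrt\delta=\ell$. By Lemma \ref{lem_crude} with $\st=0$ and by Lemma \ref{lem_env}, each of $\Vd$, $\Vp$ and $\vz$ is within $C\sqrt\delta\,\Omega$ of $U(x_*)$. By \eqref{eq_theta0}, either $\vo=0$ or $|\vo|\le C\cE_1\le C\Omega$. This proves the estimate in the remaining case. The last assertion of the theorem follows from \eqref{eq_omega2}. \qed

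\section{Limits to the Asymptotic Optimality of $\pz$}\label{sec_lower}

Throughout this section, $z_0$ is as in Theorem \ref{thm_main}. Constants may now depend on $U$ and on the sequences considered, unless we say otherwise.

\subsection{Digital Strategies}

Start from $Z_0=z_0$ and put $B=b(z_0)W^Z$. As $\delta\to0$, we have $\sup_t|\lambda(Z_t)/\sqrt\delta-B_t|\to0$ in $L^2$. Therefore $\sgn\lambda(Z)\to\sgn B$ in $\mathrm dt\otimes\PP$-measure. Let $\widehat W=\int\sgn(B)\ud W$.

A \emph{schedule} is a step function $f\ge0$ on $[0,1]$ that is positive near $1$ and satisfies $\int_0^1f^2=1$. Put $\Sigma(t)=\int_t^1f^2$. For $k\in\RR$, the process
\[
\Phi\Bigl(\Sigma(t)^{-1/2}\Bigl(k+\int_0^tf\sgn\lambda(Z)\ud W^\QQ\Bigr)\Bigr)
\]
is the wealth of a feedback strategy. It starts at $\Phi(k)$, stays in $[0,1]$, and ends in $\{0,1\}$. Its drift under $\PP$ is $|\lambda|f\varphi_{\Sigma(t)}(k+\int_0^tf\sgn\lambda\ud W^\QQ)$. By dominated convergence, it ends at $1$ with probability
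\begin{equation}\label{eq_digital}
\Phi(k)+\sqrt\delta\,\cJ(f,k)+o(\sqrt\delta),\qquad
\cJ(f,k)=\int_0^1f(t)\,\EE\Bigl[|B_t|\,\varphi_{\Sigma(t)}\Bigl(k+\int_0^tf\ud\widehat W\Bigr)\Bigr]\ud t>0 .
\end{equation}
An affine map transfers this strategy to any wealth interval $[x^-,x^+]$. We shall see that on an affine piece of $U$, $\pz$ behaves like the schedule $f\equiv1$. It is better to move some risk from the beginning of the period, when the Sharpe ratio is still close to zero, to the end.

\begin{lem}\label{lem_schedule}
For every $k\in\RR$ there is a schedule $f$ with $\cJ(f,k)>\cJ(1,k)$.
\end{lem}

The proof is in Appendix \ref{app_schedule}.

\subsection{Magnifying the Utility}

A \emph{zoom} consists of sequences $h_n\to0$, $\xi_n\in\RR$ and $m_n>0$ with two properties. First,
\begin{equation}\label{eq_zoom}
\omega(h_n)\bigl(1+H(\xi_n+rh_n)\bigr)^\gamma\le e^{Cr}m_n\qquad\text{for all $r\ge1$ and all $n$.}
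\end{equation}
Second, the measures $\nu_n=\nu(\xi_n+h_n\,\cdot\,)/m_n$ converge vaguely to a nonzero measure $\nu_\infty$ of at most polynomial growth. By \eqref{eq_omega2}, the first property implies
\begin{equation}\label{eq_tail}
\nu_n((-r,r])\le(1+2r)e^{Cr},\qquad r\ge1 .
\end{equation}

\begin{lem}\label{lem_zoom}
Every positive sequence $h_n\to0$ has a subsequence that carries a zoom with
\[
\nu_\infty((-r,0))\le2\limsup_n\omega(rh_n)/\omega(h_n),\qquad r\ge1 .
\]
\end{lem}
\begin{proof}
Write $P_r=1+H(\xi_n+rh_n)$. Choose $\xi_n$ so that $m_n:=\nu((\xi_n-h_n,\xi_n])\ge\frac12\omega(h_n)P_0^\gamma$. Since $\nu=e^{-\eta}\ud H$, we have $m_n\le e^{-\xi_n+h_n}P_0$, and
\[
e^{-\xi_n-rh_n}(P_r-P_0)\le\nu((\xi_n,\xi_n+rh_n])\le(1+r)\omega(h_n)P_r^\gamma\le2(1+r)m_n(P_r/P_0)^\gamma .
\]
Hence $(P_r/P_0)^{1-\gamma}\le1+2(1+r)e^{(1+r)h_n}$. This gives \eqref{eq_zoom}, and it bounds $\limsup_n\nu_n((-r,r])$ by a polynomial in $r$. Pass to a vaguely convergent subsequence. Its limit satisfies $\nu_\infty([-1,0])\ge1$. The last assertion follows from $\nu_n((-r,0])\le\omega(rh_n)P_0^\gamma/m_n$.
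\end{proof}

The next lemma identifies the limits for which the gain in Proposition \ref{prop_gain} can degenerate. Primes denote derivatives in the space variable $\zeta$.

\begin{lem}\label{lem_rigid}
Let $\mathsf n\ne0$ be a positive measure on $\RR$ of at most exponential growth, and $\sw(\tau,\cdot)=\varphi_\tau*\mathsf n$. Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $(\log\sw+\frac\tau2\sw''/\sw)'\equiv0$ for some $\tau>0$;
\item $\mathsf n$ has at most polynomial growth, and for each $\tau\in(0,1)$ the function $(\sw+\tau\sw(\log\sw)'')'$ is a constant multiple of $\sw$.
\end{enumerate}
Then $\mathsf n$ is a point mass or a multiple of Lebesgue measure.
\end{lem}
\begin{proof}
The function $\sw(\tau,\cdot)$ is entire and of order at most two, and the identities extend meromorphically to $\mathbb C$. We first show that it has no zeros.

In case (a), $\sw'/\sw=-\frac\tau2(\sw''/\sw)'$. The right-hand side has no residues, whereas the left-hand side has a positive residue at each zero of $\sw$.

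In case (b), let $\zeta_0$ be a zero of order $n$. Unless $n=2$, the function $(\sw(\log\sw)'')'$ has order exactly $n-3$ at $\zeta_0$, while $\sw$ and $\sw'$ have order at least $n-1$. So all zeros are double, for every $\tau\in(0,1)$. At a double zero, $\sw'$ has a simple zero, which continues to a locally unique smooth curve $\zeta(\tau)$. By Rouch\'e's theorem, $\sw(\tau,\cdot)$ keeps a zero nearby. That zero is double, so it is $\zeta(\tau)$. Differentiating $\sw(\tau,\zeta(\tau))=0$ gives $0=\partial_\tau\sw=\frac12\sw''$ at a double zero, which is impossible.

By Hadamard's theorem, $\sw=e^P$ with $P$ a real polynomial of degree at most two. The identities now say that $P'(1+\tau P'')$ is zero in case (a) and constant in case (b). So either $P''=-1/\tau$ or $P'$ is constant. In the latter event $P'=0$, directly in case (a) and by polynomial growth in case (b). Thus $\sw$ is a multiple of a translate of $\varphi_\tau$, or is constant. Convolution with $\varphi_\tau$ is injective, by uniqueness of the two-sided Laplace transform, and the lemma follows.
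\end{proof}

\subsection{Case of a General Limit}

\begin{prop}\label{prop_general}
Consider a zoom whose limit is neither a point mass nor a multiple of Lebesgue measure. There are $c_0,\eps_0>0$ and a subsequence along which
\[
\Delta(\eps^2h_n^2)\ge c_0\,\eps^4h_n\omega(h_n)\qquad\text{for all }\eps\in(0,\eps_0].
\]
\end{prop}
\begin{proof}
Choose $z_n\to z_0$ with $|\lambda(z_n)|=h_n$, and let $x_n=\hat x(h_n,\xi_n)$. We apply Section \ref{sec_first} at $(x_n,z_n)$, so that $\ell=h_n$ and $\xi_*=\xi_n$. Since $x_n\le\EE H(\xi_n+h_n(1+|N|))$, \eqref{eq_zoom} gives $\Omega\le Cm_n$.

For a function $f(t,\xi,z)$, put $f^{[n]}(t,\zeta)=f(t,\xi_n+h_n\zeta,z_n)/(h_nm_n)$. By \eqref{eq_tail},
\[
(\lambda^2w)^{[n]}=\int\varphi_\tau(\eta-\zeta-h_n\tau/2)\,\nu_n(\mathrm d\eta)\longrightarrow\sw:=\varphi_\tau*\nu_\infty
\]
locally uniformly on $(0,1)\times\RR$, with all derivatives. We claim that, for a value of $j$ permitted in Proposition \ref{prop_gain}, a subsequence of $L_j^{[n]}$ converges locally uniformly to a smooth function $\mathsf L\not\equiv0$.

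If $\rho\ne0$, take $j=1$. By \eqref{eq_L1}, $\mathsf L=\rho b(z_0)\tau\sw(\log\sw+\frac\tau2\sw''/\sw)'$. This is not identically zero, by Lemma \ref{lem_rigid}(a).

If $\rho=0$, then $\cB_1=0$ and $L_1=0$, and we take $j=2$. By \eqref{eq_tail}, $\cE_k/m_n$ is locally bounded in the variables $(t,\zeta)$. Since $F_2\in\ell\tau\cS$, all $\zeta$-derivatives of $F_2^{[n]}$ are locally bounded. By \eqref{eq_Bv} and $\cM\lambda^2(z_0)=b^2(z_0)$,
\[
\bigl(\partial_t+\tfrac12\partial_\zeta^2+\tfrac12h_n\partial_\zeta\bigr)F_2^{[n]}=-(\cB_2\vz)^{[n]}
\longrightarrow-\tfrac12b^2(z_0)\,\tau\bigl(\sw+\tau\sw(\log\sw)''\bigr),
\]
again with all derivatives. This bounds the time derivatives as well. So a subsequence of $F_2^{[n]}$ converges locally, with all derivatives, to a smooth function $\mathsf F$, and $\mathsf L=\sw(\mathsf F'/\sw)'$. If $\mathsf L\equiv0$, then $\mathsf F'=\kappa(t)\sw$ for some function $\kappa$. Applying $\partial_t+\frac12\partial_\zeta^2$, which annihilates $\sw$, yields hypothesis (b) of Lemma \ref{lem_rigid}. This contradiction proves the claim.

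Now take $\Psi=\chi\mathsf L/\sw$, where $\chi\in C_c^\infty((0,1)\times\RR)$ satisfies $0\le\chi\le1$ and $\chi\mathsf L\not\equiv0$, and is small enough that $|\Psi|\le1$. Then
\[
\frac{G(0,\xi_n,z_n)}{h_nm_n}\longrightarrow\int_0^1\!\!\int\varphi_t(\zeta)\Bigl(\chi-\frac{\chi^2}2\Bigr)\frac{\mathsf L^2}{\sw}\ud\zeta\ud t=:2c_1>0 .
\]
The function $G$ does not depend on $\eps$. For large $n$, Proposition \ref{prop_gain} shows that the loss at $(x_n,z_n)$ is at least $\eps^{2j}h_nm_n(c_1-C\eps)$. It remains to divide by $(1+x_n)^\gamma\le Cm_n/\omega(h_n)$.
\end{proof}

\subsection{Case of a Point Mass}

Suppose that $\nu_\infty$ is a point mass. Shifting $\xi_n$ by a fixed multiple of $h_n$, or multiplying $m_n$ by a constant, preserves \eqref{eq_zoom}. So we may assume that $\nu_\infty$ is the unit mass at $0$. There are then intervals $[x_n^-,x_n^+]$, of length $d_n$, such that
\begin{equation}\label{eq_flat}
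U'=e^{-\xi_n}(1+o(h_n))\ \text{ uniformly on }(x_n^-,x_n^+),\qquad e^{-\xi_n}d_n/m_n\to1 .
\end{equation}
Indeed, one can take $x_n^\pm=H(\xi_n\pm\kappa_nh_n)$ with $\kappa_n\downarrow0$ slowly enough.

\begin{prop}\label{prop_point}
For such a zoom, take any intervals satisfying \eqref{eq_flat}. Let $k\in\RR$, $\delta=h_n^2$ and $x_n=x_n^-+d_n\Phi(k)$. Then
\[
\frac{\Vp(x_n,z_0)-U(x_n)}{h_nm_n}\longrightarrow\cJ(1,k),\qquad
\liminf_n\frac{\Vd(x_n,z_0)-U(x_n)}{h_nm_n}>\cJ(1,k).
\]
In particular, $\Delta(h_n^2)\ge c_0h_n\omega(h_n)$ for some $c_0>0$ and all large $n$.
\end{prop}
\begin{proof}
For large $n$ we have $x_n\le H(\xi_n+h_n)$, so $\Omega\le Cm_n$ by \eqref{eq_zoom}. The last assertion therefore follows from the first two. For the second, use the digital strategy on $[x_n^-,x_n^+]$ with the schedule of Lemma \ref{lem_schedule}, and apply \eqref{eq_digital} and \eqref{eq_flat}. It remains to compute the value of $\pz$.

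\emph{Step 1: the feedback.} Let $H_n(\zeta)=(H(\xi_n+h_n\zeta)-x_n^-)/d_n$. For $\zeta>0$, \eqref{eq_flat} gives $H_n(-\zeta)\le0$ and $H_n(\zeta)\ge1$ for large $n$. Also $H_n(\zeta)-H_n(-\zeta)\to1$, by the convergence of $\nu_n$. Thus $H_n\to\mathbf 1_{(0,\infty)}$ away from $0$, and $|H_n(\zeta)|\le Ce^{C|\zeta|}$ by \eqref{eq_tail}. At $s=rh_n$ and $\xi=\xi_n+sy$, it follows that
\[
\frac{\hat x-x_n^-}{d_n}=\EE\,H_n\bigl(r(y+N)-\tfrac12r^2h_n\bigr)\to\Phi(y),\qquad
\frac{a}{d_n}=\EE\bigl[N H_n\bigl(r(y+N)-\tfrac12r^2h_n\bigr)\bigr]\to\varphi(y),
\]
locally uniformly in $r>0$ and $y\in\RR$. Therefore
\[
a_n(r,Y):=a(rh_n,x_n^-+d_nY)/d_n\longrightarrow\varphi(\Phi^{-1}(Y))
\]
locally uniformly on $(0,\infty)\times(0,1)$. By monotonicity in $r$ (Lemma \ref{lem_a}), the $a_n$ are uniformly bounded on compact subsets of $[0,\infty)\times(0,1)$.

\emph{Step 2: the wealth.} Under $\pz$, the process $Y^n=(X-x_n^-)/d_n$ solves
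\[
\ud Y^n=\tau^{-1/2}a_n(r^n_t,Y^n)\sgn\lambda(Z)\ud W^\QQ,\qquad r_t^n=|\lambda(Z_t)|\sqrt\tau/h_n\to|B_t|\sqrt\tau .
\]
The process $Y_t=\Phi((k+\widehat W_t)/\sqrt\tau)$ solves $\ud Y=\tau^{-1/2}\varphi(\Phi^{-1}(Y))\ud\widehat W$, and stays in $(0,1)$ for $t<1$. Fix $t_0<1$, and stop when $Y^n$ or $Y$ leaves a compact subset of $(0,1)$, or when $|\lambda(Z)|/h_n$ becomes large. Since $B$ spends no time at zero, the coefficients of the two equations then differ by at most $C|Y^n-Y|$, plus a bounded term that tends to zero in measure. By Doob's inequality and Gronwall's lemma, $Y^n\to Y$ uniformly on $[0,t_0]$ in probability.

\emph{Step 3: the value.} Let $\st_n$ be the first time at which $Y^n\notin(\kappa,1-\kappa)$ or $|\lambda(Z)|\ge h_n/\kappa$, capped at $t_0$. By \eqref{eq_flat},
\[
\frac{\EE U(X_{\st_n})-U(x_n)}{h_nm_n}=\EE\int_0^{\st_n}\frac{|\lambda(Z_t)|}{h_n}\,\frac{a_n(r_t^n,Y_t^n)}{\sqrt\tau}\ud t+o(1).
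\]
Let $n\to\infty$, then $\kappa\to0$, then $t_0\to1$. By Step 2, and by bounded and then monotone convergence, both the upper and the lower limit of the right-hand side tend to $\cJ(1,k)$. By Lemma \ref{lem_crude},
\[
|\EE U(X_1)-\EE U(X_{\st_n})|\le Ch_nm_n\|\sqrt{1-\st_n}\|_q ,
\]
and the last norm vanishes in the same iterated limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

All the upper bounds follow from Theorem \ref{thm_upper}.

(i) By \eqref{eq_digital}, the digital strategy with $f\equiv1$ and $k=0$ succeeds with probability at least $\frac12+h$, where $h=c_1\sqrt\delta$, for all small $\delta$. Neither $c_1>0$ nor the range of $\delta$ depends on $U$. Take $y$ with $x^-:=I(e^hy)<x^+:=I(y)$. Let $x$ be the midpoint of $[x^-,x^+]$, and $m=U(x^+)-U(x^-)$. The slopes of $U$ inside this interval differ by a factor of at most $e^h$, so
\[
U(x)-U(x^-)\le\frac{e^h}{1+e^h}\,m\le\Bigl(\frac12+\frac h4\Bigr)m .
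\]
Hence $\Vd(x,z_0)-U(x)\ge\frac34hm$. At $z_0$ we have $\vz=U$ and $\vo=0$. Taking the supremum over $y$ gives $E(\delta)\ge\frac34h\,\omega(h)$. Finally, $\omega(\sqrt\delta)\le(1+1/c_1)\omega(h)$ by \eqref{eq_omega2}.

(ii) Suppose that $\Theta=\limsup_{h\to0}\omega(h)/h^\beta$ lies in $(0,\infty]$. There is a sequence $h_n\to0$ such that
\[
\omega(h_n)/h_n^\beta\to\Theta,\qquad\limsup_n\omega(rh_n)/\omega(h_n)\le2r^\beta\quad(r\ge1).
\]
If $\Theta<\infty$, the first property implies the second. If $\Theta=\infty$, choose $h_n\in[1/n,1]$ at which $\omega(h)/h^\beta$ is at least half of its supremum over that interval.

The zoom given by Lemma \ref{lem_zoom} satisfies $\nu_\infty((-r,0))\le4r^\beta$. As $\beta<1$, its limit is not a multiple of Lebesgue measure. By Proposition \ref{prop_general} or Proposition \ref{prop_point}, there are fixed $\eps\in(0,1]$ and $c_1>0$ with $\Delta(\eps^2h_n^2)\ge c_1h_n\omega(h_n)$ along a subsequence. Thus
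\[
\limsup_{\delta\to0}\Delta(\delta)/\delta^{(1+\beta)/2}\ge c_1\Theta ,
\]
which proves both converse implications.

(iii) Suppose that $\kappa_n:=\Delta(\delta_n)/\delta_n^{(1+\beta)/2}\to0$ for some sequence $\delta_n\to0$. Put $\eps_n=(\kappa_n\vee\delta_n)^{1/4}$ and $h_n=\sqrt{\delta_n}/\eps_n$, both of which tend to zero. Apply Lemma \ref{lem_zoom}. As before, $\nu_\infty$ is not a multiple of Lebesgue measure. It has no atoms either: for $r\ge1$, $\zeta\le r$ and $0<d\le1$, \eqref{eq_zoom} gives
\[
\nu_n((\zeta-d,\zeta])\le e^{Cr}\omega(dh_n)/\omega(h_n)\le C_rd^\beta .
\]
Proposition \ref{prop_general} then yields $\eps_n^4\ge\kappa_n\ge c_1\eps_n^{3-\beta}$ along a subsequence, with $c_1>0$. This is impossible.

(iv) Let $[x^-,x^+]$ be the maximal interval around $x$ on which $U$ is affine. It is bounded, since the slope $e^{-\xi}$ is positive and $\gamma<1$. For any $h_n\to0$, the constant choices $\xi_n=\xi$ and $m_n=\nu(\{\xi\})$ form a zoom whose limit is the unit mass at $0$. Moreover, \eqref{eq_flat} holds with $x_n^\pm=x^\pm$. Proposition \ref{prop_point} gives both inequalities.

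If instead $U$ is strictly concave on $\cX$, then $\nu$ has no atoms. Increase $\gamma$ slightly, so that $U(x)=o(x^\gamma)$. The ratio in \eqref{eq_omega2} then tends to zero as $|\eta|\to\infty$, uniformly in $h\le1$. Hence $\omega(0+)=0$, and Theorem \ref{thm_upper} shows that the loss is $o(\sqrt\delta)$. \qed

\section{Exact Order of the Loss and a Solvable Exception}\label{sec_example}

We now prove Theorem \ref{thm_sat}. The starting point $(x_*,z_*)$ is fixed, so $\ell$ is a constant for small $\delta$, and $\eps\asymp\sqrt\delta$.

\subsection{Utilities Other than the Capped Linear One}

The upper bound in Theorem \ref{thm_sat}(i) is contained in Theorem \ref{thm_upper}. The measure $\nu$ is not a point mass. It is not a multiple of Lebesgue measure either, since it is finite near $-\infty$. As $w(s,\cdot)$ is a translate of $\varphi_{s^2}*\nu$, Lemma \ref{lem_rigid}(a) and \eqref{eq_L1} show that $L_1(t,\cdot,z_*)\not\equiv0$ for every $t<1$.

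Take $\psi=\chi L_1/(\lambda^2w)$, evaluated at $z=z_*$, where $\chi\ge0$ is a small smooth cutoff with $\chi L_1\not\equiv0$. Then $G(0,\xi_*,z_*)$ is positive and independent of $\delta$. Proposition \ref{prop_gain} with $j=1$ gives the lower bound. The competitor is $\pz+\sqrt\delta\,\widetilde\pi^1$, with $\widetilde\pi^1$ continuous, compactly supported and independent of $\delta$.

\subsection{The Capped Linear Utility}

By scaling we may take $U(x)=\min(x,1)$. By changing the signs of $W$, $\lambda$ and $\rho$, we may take $\lambda>0$ on $J$. Then $\nu$ is the unit mass at $0$, so that $\cE_k=(1+|u|)^k\varphi(u)$ and $x=\Phi(-u-s)$. The exposure $\theta^0=\varphi(\Phi^{-1}(x))/\sqrt\tau$ is the goal-reaching rule of \cite{Ku,Br}.

Use the variable $y=-u\sqrt\tau=\sqrt\tau\,\Phi^{-1}(x)+\lambda\tau$ in place of $\xi$. Then
\[
\vz=\Phi(y/\sqrt\tau),\quad\lambda D=\partial_y,\quad\cL=\partial_t+\tfrac12\partial_y^2,\quad
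\nabla=\partial_z+\lambda'\tau\partial_y,\quad\lambda^2\cN=\partial_y^2+\frac y\tau\partial_y .
\]
Let $\varphi_\tau^{(n)}$ be the $n$th derivative of $\varphi_\tau(y)$. We have $\cG(\tau^i\varphi_\tau^{(n)})=\tau^{i+1}\varphi_\tau^{(n)}/(i+1)$. Differentiating $\tau\varphi_\tau'=-y\varphi_\tau$ a further $n+1$ times, we obtain
\begin{equation}\label{eq_hermite}
\lambda^2\cN\cG\bigl(\tau^i\varphi_\tau^{(n)}\bigr)=-\frac{n+1}{i+1}\,\tau^i\varphi_\tau^{(n)} .
\end{equation}
The source terms are
\[
\cB_1F_0=\ell\rho b\,\tau\varphi_\tau',\quad
\cB_1F_1=\tfrac12\ell^2\rho^2\bigl(gb'\tau^2\varphi_\tau''+b^2\tau^3\varphi_\tau'''\bigr),\quad
\cB_2F_0=\ell^2\bigl((\cM\lambda)\tau\varphi_\tau+\tfrac12b^2\tau^2\varphi_\tau'\bigr).
\]
Every term that contains $\rho$ has $i=n$. By \eqref{eq_hermite}, all such terms cancel in $L_1$ and $L_2$, which leaves
\[
L_1=0,\qquad L_2=\ell^2\tau\varphi_\tau(y)\bigl(\tfrac13b^2y-\tfrac12\cM\lambda\bigr).
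\]
Since $b(z_*)\ne0$, we have $L_2(\cdot,\cdot,z_*)\not\equiv0$. Proposition \ref{prop_gain}, with $j=2$ and $\psi=\chi L_2/(\lambda^2w)$ at $z=z_*$, bounds the loss below by a positive multiple of $\delta^2$.

For the upper bound, consider any admissible strategy. Let $\st$ be the smaller of $\st_J$ and the first time at which $|u|\ge\log(1/\delta)$. Before $\st$, write its exposure as $(1+\alpha_t)\theta^0$ with $\alpha_t\in\RR$. In this region, for small $\delta$ and suitable constants $k$ and $c_1>0$,
\[
-\lambda^2(\cN-D)F\ge\bigl(\lambda\tau^{-1/2}-C\eps(1+|u|)^k\bigr)\varphi(u)\ge c_1\varphi(u),\qquad
|(\lambda^2\cN+\eps\cB_1)F|\le C\delta(1+|u|)^k\varphi(u).
\]
Maximizing \eqref{eq_gen} over $\alpha$ shows that the drift of $F$ is at most $C\delta^2$. Let $F(\st)$ be the value of the bounded function $F$ at time $\st$. By Proposition \ref{prop_gain},
\[
\EE F(\st)\le\Vp(x_*,z_*)+C\delta^2 .
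\]
It remains to compare $F(\st)$ with $U(X_1)$. They agree on $\{\st=1\}$, and the event $\{\st_J<1\}$ contributes $O(\delta^2)$ by \eqref{eq_exit}. If $\st<1$ and $u=-\log(1/\delta)$ at $\st$, then $F(\st)\ge1-\delta^2\ge U(X_1)-\delta^2$. Let $\mathsf A$ be the event that $\st<1$ and $u=\log(1/\delta)$ at $\st$. On $\mathsf A$ we have $F(\st)\ge-\delta^2$ and $X_\st\le\delta^4$. Since $U^2(x)\le x$, the Cauchy--Schwarz inequality gives
\[
\EE[U(X_1)\mathbf 1_{\mathsf A}]\le C\bigl(\EE^\QQ[X_1\mathbf 1_{\mathsf A}]\bigr)^{1/2}\le C\delta^2 .
\]
Hence $\Vd\le\Vp+C\delta^2$, and Theorem \ref{thm_sat} is proved. \qed

\section{Conclusion}\label{sec_concl}

Under Assumption \ref{assump}, the first order approximation has accuracy $O(\delta)$ at every point where the Sharpe ratio is nonzero, with no smoothness of the utility. Near a nondegenerate zero, the worst-case accuracy is decided by the flatness modulus, and every exponent between $1/2$ and $1$ occurs. Where the Sharpe ratio is nonzero and correlated with the stock, only the capped linear utility gives $\pz$ a loss of smaller order than $\delta$.

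Parts (i)--(iii) of Theorem \ref{thm_main} concern suprema, and the worst starting point may move with $\delta$. Part (iv) and Theorem \ref{thm_sat} hold at fixed points. We have not settled the endpoint $\beta=1$ of part (ii): the condition $\omega(h)=O(h)$ is equivalent to $E(\delta)=O(\delta)$, but we only know that it is sufficient for $\Delta(\delta)=O(\delta)$. Our assumptions on the market also leave out the square-root factor of \cite[Section 5]{FH}.

\appendix

\section{Proof of Lemma \ref{lem_S}}\label{app_S}

Below, ``derivative'' means an iterate of $sD$ and $\ell\partial_z$. On $[0,1)\times\RR\times J$, the functions $s$, $(\lambda/\ell)^{\pm1}$, $\psi$ and $\iota:=\ell\lambda'/\lambda$ are bounded together with all their derivatives. So is any fixed smooth function of $z$. Moreover,
\[
[\ell\partial_z,sD]=\iota\,sD,\qquad sDu=-1,\qquad\ell\partial_zu=-\iota\,(u+s).
\]
This shows that $\cE_0\in\cS$, and proves stability under $sD$, $\ell\partial_z$ and the listed multiplications.

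For $\ell\nabla$ and $s^2\cN$, it suffices to treat multiplication by $sDw/w=sD\cE_0/\cE_0$. Each derivative of this ratio is bounded by a sum of products of ratios $\cE_k/\cE_0$. Powers of $1+|u|$ are positively correlated under any probability measure, so $\cE_j\cE_k\le\cE_0\cE_{j+k}$. Leibniz's rule gives the claim.

For $\cG$, fix $t<t'<1$ and put $r=|\lambda|\sqrt{t'-t}$ and $s'=|\lambda|\sqrt{1-t'}$, so that $r^2+s'^2=s^2$. We claim that
\begin{equation}\label{eq_semigroup}
\EE\bigl[(1+|N|)^j\,\cE_k(s',\xi+rN+r^2/2)\bigr]\le C_{jk}\,\cE_{j+k}(s,\xi).
\end{equation}
The variable $u'$ attached to $(s',\xi+rN+r^2/2)$ satisfies $su=rN+s'u'$. Put $v=(s'N-ru')/s$. Then $N^2+u'^2=u^2+v^2$, and $\mathrm dN=(s'/s)\ud v$ at fixed $u$. Therefore
\[
\int(1+|N|)^j(1+|u'|)^k\varphi(N)\varphi(u')\ud N\le C_{jk}(1+|u|)^{j+k}\varphi(u).
\]
Integrating against $\nu$ gives \eqref{eq_semigroup}.

Now differentiate $\EE f(t',\xi+rN+r^2/2,z)$. If $t'\le(1+t)/2$, then $r\le s'$ and $s\le\sqrt2s'$, and we let all derivatives fall on $f$. The operator $\ell\partial_z$ acts on $f$ as $\ell\partial_z+\iota(N+r)\,rD$. If $t'>(1+t)/2$, then $s\le\sqrt2r$, and we write the expectation as
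\[
\int f(t',\xi',z)\,r^{-1}\varphi(N)\ud\xi',\qquad N=(\xi'-\xi)/r-r/2 .
\]
Here $sD$ falls only on the kernel, and each derivative of the kernel multiplies it by a polynomial in $N$ with bounded coefficients. In both cases \eqref{eq_semigroup} bounds the result by $C\cE_k(s,\xi)$ for some $k$, uniformly in $t'$. Integration over $t'$ gives $\cG f\in\tau\cS$. The identity $\cL\cG f=-f$ is Duhamel's formula, and it shows that $\cG f$ is continuously differentiable in $t$. \qed

\section{Proof of Lemma \ref{lem_schedule}}\label{app_schedule}

By homogeneity, we may assume that $B$ is a standard Brownian motion. Let $\varrho=\pm\rho$ be its correlation with $W$, and $\widehat B=\int\sgn(B)\ud B$. By L\'evy's characterization, $(\widehat W,\widehat B)$ is a planar Brownian motion with correlation $\varrho$. Tanaka's formula and Skorokhod's lemma give
\[
|B_t|=\widehat B_t-\min_{[0,t]}\widehat B .
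\]
For small $h>0$, let $f$ equal $0$ on $[0,h)$, $1$ on $[h,1-h)$, and $\sqrt2$ on $[1-h,1]$. This is a schedule. Denote the expectation in \eqref{eq_digital} by $j_f(t)$. We compare $\int fj_f$ with $\int j_1$ on the three intervals.

\emph{On $[0,h]$.} Here $f=0$ and $\int_0^hj_1\ud t=O(h^{3/2})$.

\emph{On $[h,1-h]$.} Here $\Sigma(t)=\tau+h$. Let $W'$ be a copy of $\widehat W_h$ that is independent of everything else, and put $Y=k+\widehat W_t-\widehat W_h$. Then
\[
j_f(t)-j_1(t)=\EE\bigl[|B_t|\bigl(\varphi_\tau(Y+W')-\varphi_\tau(Y+\widehat W_h)\bigr)\bigr].
\]
Split $|B_t|=T_1+T_2$, where
\[
T_1=\widehat B_t-\min_{[h,t]}\widehat B,\qquad T_2=\Bigl(|B_h|+\min_{[h,t]}(\widehat B-\widehat B_h)\Bigr)^+ .
\]
The pair $(T_1,Y)$ is independent of $(\widehat W_h,W')$, so $T_1$ contributes nothing. By the reflection principle, $\EE[T_2\,|\,\mathcal F_h]\le B_h^2/\sqrt{t-h}$. Since $|\varphi_\tau'|\le1/\tau$, we obtain
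\[
|j_f(t)-j_1(t)|\le\frac{Ch^{3/2}}{(1-t)\sqrt{t-h}} .
\]
The integral of this bound over $[h,1-h]$ is $O(h^{3/2}\log(1/h))$.

\emph{On $[1-h,1]$.} The Gaussian factor in \eqref{eq_digital} is the $\mathcal F_t$-conditional density of $\int_0^1f\ud\widehat W$ at $-k$. Gaussian conditioning therefore gives
\[
j_f(t)=\varphi(k)\,\EE\Bigl[B^f_t-\min_{[0,t]}B^f\Bigr],\qquad
B_t^f=\widehat B_t-\varrho\Bigl(k+\int_0^1f\ud\widehat W\Bigr)\int_0^tf .
\]
As $h\to0$, we have $\EE\sup_t|B^f_t-B^1_t|\to0$, where $B^1$ corresponds to $f\equiv1$. So, uniformly in $t\in[1-h,1)$, both $j_f(t)$ and $j_1(t)$ tend to
\[
j_*=\varphi(k)\,\EE\Bigl[B^1_1-\min_{[0,1]}B^1\Bigr]\ge\varphi(k)\,\EE\bigl(B^1_1-B^1_{1/2}\bigr)^+>0 .
\]

Adding the three contributions gives $\cJ(f,k)-\cJ(1,k)=(\sqrt2-1)j_*h+o(h)$, which is positive for small $h$. \qed

\end{document}
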